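# Horizon-Free Minimax Regret for Differentially-Private Decentralized Learning in Heterogeneous Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ clients that learn a common $m$-dimensional model over a multicast network with unequal channel gains, spending a fixed privacy budget $\rho$ per epoch. The best previous regret bound for this problem grows as $\log T$ in the horizon $T$, with a coefficient of order $K^3m$. We show that the regret can be kept bounded. For $\mu$-strongly convex, possibly nonsmooth costs with gradients bounded by $G$, the long-run minimax regret on every network of diameter $H$ is
$$\Theta\Big(\frac{G^2}{\mu}\Big(KH+\frac{m\log K}{K\rho}\Big)\Big).$$
We also determine the minimax regret, up to absolute constants, at every finite horizon and against an observer who hears every transmission. A limit of one gradient evaluation per epoch adds a term of order $K\log m$ inside the inner parentheses, and this term is necessary when $K\le e^{\sqrt m}$.

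## I. Introduction

In decentralized learning (DL), devices fit a shared model by communicating only with their neighbors. On a wireless medium, one transmission reaches all neighbors, and simultaneous transmissions add up at each receiver. Over-the-air computation (OAC) exploits both effects. Since the signals depend on local data, they are randomized to provide differential privacy (DP).

For unbalanced digraphs, Xiong et al. [1] combined a row-stochastic subgradient method with Laplace noise. Ziaeddini, Yakimenka and Kliewer [2] adapted this approach to multicast networks with heterogeneous gains, Gaussian noise and power control. Under $(\epsilon,\delta)$-DP per epoch, their main theorem [2, Thm. 2] bounds the regret by $U_1+U_2(1+\log T)$, where $U_2=O(K^3mG^2\ln(1.25/\delta))$. Their extended paper [3] also obtains $O(\log T)$. In both works the costs are fixed over time, so lower bounds for adversarially changing costs do not apply.

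Other studies reduce the price of privacy at a fixed total budget. Allouah et al. [4] match the accuracy of a trusted server by adding noise that cancels across the network. Against curious nodes, this uses pairwise shared secrets and a 2-connected graph. Koskela and Kulkarni [5] give a condition on a symmetric gossip matrix under which plain gossip has the centralized privacy rate. With an untrusted server, [6] and [7] use smoothing and acceleration for nonsmooth losses. These results concern accuracy at a prescribed total budget, and do not provide bounded regret at a fixed budget per epoch.

The contribution of this paper is to determine the optimal regret in the network model of [2]. At the privacy level of [2], and with at most one gradient evaluation per node and epoch, our algorithm has regret
$$O\Big(\frac{G^2}{\mu}\Big(KH+K\ln(1+m)+\frac{m\ln K}{K\epsilon^2}\ln\frac{1.25}{\delta}\Big)\Big)\qquad\text{for all }T. \tag{1}$$
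Thus the factor $K^3\log T$ in the privacy term becomes $(\log K)/K$. The bound does not depend on the channel gains, a Perron eigenvector or a mixing rate. We prove a lower bound for each of its three terms.

Several ingredients come from earlier work. The outer iteration is accelerated dual averaging [8] with decreasing smoothing [9], an inexact oracle [10], and inner iterations in the spirit of gradient sliding [11]. Clipping around an earlier private estimate appears in [12], [13]. Zero-sum masks appear in [4], [14], and aggregation along a spanning tree appears in [15]. Here the masks are generated by a single use of the multicast channel, on any connected graph and without shared secrets. The lengths of the rounds are then chosen so that the errors are summable at the optimal level.

## II. System Model

There are $K\ge2$ nodes on a fixed connected graph with hop diameter $H$ and neighbor sets $\mathcal N_i$. Every link exists in both directions, with arbitrary positive gains $|h_{ij}|$ and $|h_{ji}|$. In epoch $t$, node $j$ multicasts one vector $s_{j,t}\in\mathbb R^m$ with $\mathbb E\|s_{j,t}\|^2\le p_j$, where $p_j>0$. Node $i$ receives
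$$y_{i,t}=\sum_{j\in\mathcal N_i}|h_{ji}|\,s_{j,t}.$$
As in [2], the nodes are full duplex, the gains are known, and the channel has no phase shift or noise.

Node $j$ holds a dataset $D_j$ and a cost $f_j=f_j(\cdot\,;D_j)$ on a public set $\Omega\subset\mathbb R^m$. The symbol $\nabla f_j$ denotes a gradient or a fixed choice of subgradient. The following hypotheses are those of [2].

**Assumption 1.** For all $j$ and all $x,x'\in\Omega$, we have $\|\nabla f_j(x)\|\le G$ and
$$f_j(x')\ge f_j(x)+\langle\nabla f_j(x),x'-x\rangle+\tfrac\mu2\|x'-x\|^2 .$$

**Assumption 2.** The set $\Omega$ is nonempty, convex and compact.

Adding the strong convexity inequality to its copy with $x,x'$ exchanged shows that $\operatorname{diam}\Omega\le 2G/\mu$.

In a *protocol*, each node acts on its own cost, its received signals and its private randomness, which is independent across nodes. Node $i$ fixes a decision $x_{i,t}\in\Omega$ at the start of epoch $t=1,2,\dots$. A protocol is *first-order* if each node accesses its cost only by evaluating $(f_j,\nabla f_j)$ at no more than one point of $\Omega$ per epoch. With $F=\sum_jf_j$ and $x^*=\arg\min_\Omega F$, the regret of node $i$ is
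$$R_i(T)=\sum_{t=1}^T\mathbb E\big[F(x_{i,t})-F(x^*)\big].$$
In [2], decisions are read at the end of each epoch. The regret under that convention is at most $R_i(T+1)$, so our upper bounds cover it too.

**Definition 1.** A mechanism is a *$\rho$-Gaussian step* if, for any two neighboring inputs, its two output laws are the images of $\mathcal N(0,1)$ and $\mathcal N(\sqrt{2\rho},1)$ under a common randomized map.

This is Gaussian DP [16]. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is such a step when $\Delta^2/\sigma^2\le2\rho$. The calibration $\sigma=\frac\Delta\epsilon\sqrt{2\ln(1.25/\delta)}$ used in [2] corresponds exactly to
$$\rho=\frac{\epsilon^2}{4\ln(1.25/\delta)}. \tag{2}$$
A $\rho$-Gaussian step therefore has every DP guarantee of that mechanism, including $(\epsilon,\delta)$-DP for $\epsilon<1$. An adaptive composition of $t$ such steps has Rényi divergence at most $\alpha\rho t$ at every order $\alpha>1$ [17]. We use this property to define the class of competing protocols.

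**Definition 2.** The *local view* of node $i$ after $t$ epochs consists of its randomness and $y_{i,1},\dots,y_{i,t}$. Its *full view* also contains every signal transmitted in those epochs. A protocol is *node-private* if, for all $t$ and $i\ne j$, the laws of the local view under two datasets $D_j,D_j'$ differing in one point have Rényi divergence at most $\alpha\rho t$ for all $\alpha>1$. It is *fully private* if the same holds for the full view.

Node privacy addresses the curious receiver of [2], [3]. To treat both notions together, put
$$\kappa=\begin{cases}K-1&\text{for node privacy,}\\ 1&\text{for full privacy,}\end{cases}\qquad n=\frac{m}{\kappa\rho},$$
and
$$\Psi(T)=K\min\{T,H\}+n\ln\big(1+K\min\{1,T/n\}\big),$$
$$\Psi_1(T)=\Psi(T)+K\ln\big(1+\min\{T,m\}\big).$$
Both functions are constant for $T\ge\max\{H,n,m\}$. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only, and $\Pi_\Omega$ is the Euclidean projection onto $\Omega$.

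## III. Proposed Algorithm

The algorithm works in rounds of increasing length. In each round, the nodes compute smoothed gradients at a common point, privatize them in two stages, and add them over the air.

Translate $\Omega$ so that it contains $0$. Measure lengths in units of $3G/\mu$ and costs in units of $9G^2/\mu$, so that $\mu=1$, $G=1/3$ and $\operatorname{diam}\Omega\le2/3$. Then $\phi_j=f_j-\frac12\|\cdot\|^2$ is convex on $\Omega$, with $\|\nabla\phi_j\|\le1$.

For such a function $\phi$, the Moreau envelope
$$\phi^\lambda(x)=\min_{u\in\Omega}\Big\{\phi(u)+\frac{\|u-x\|^2}{2\lambda}\Big\}$$
is convex and $1/\lambda$-smooth on $\mathbb R^m$. Its gradient is $(x-u)/\lambda$, where $u$ is the minimizer. If $x\in\Omega$, strong convexity of the minimized function gives $\phi(x)\ge\phi(u)+\|x-u\|^2/\lambda$, so $\|x-u\|\le\lambda$. Hence, on $\Omega$ and for $\lambda'\le\lambda$,
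$$\|\nabla\phi^\lambda\|\le1,\qquad \phi-\frac\lambda2\le\phi^\lambda\le\phi,\qquad \phi^{\lambda'}\le\phi^\lambda+\frac{\lambda^2}{2}\Big(\frac1{\lambda'}-\frac1\lambda\Big). \tag{3}$$

With $\nu=1+n/K$, round $k\ge1$ uses the parameters
$$A_k=k^3,\quad a_k=A_k-A_{k-1},\quad \lambda_k=\frac{144}{k^2},\quad b_k=\lceil\nu\sqrt k\,\rceil,\quad r_k^2=\min\Big\{4,\frac{24m\ln(ek)}{\rho b_k}\Big\},$$
where $A_0=0$. It has a common query point $q_k\in\Omega$. In round $k$, we call a vector $g$ *$\beta$-accurate* for a function $\Phi$ if
$$-\beta\le\Phi(x)-\Phi(q_k)-\langle g,x-q_k\rangle\le\frac{\|x-q_k\|^2}{\lambda_k}+\beta\qquad\text{for all }x\in\Omega. \tag{4}$$

**Local gradients.** Node $j$ computes a vector $g_j$ of norm at most one that is $\beta_k$-accurate for $\phi_j^{\lambda_k}$. In the *exact version* of the algorithm, $g_j=\nabla\phi_j^{\lambda_k}(q_k)$ and $\beta_k=0$. The *first-order version* uses the following lemma.

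**Lemma 1.** Let $k_0=(100m)^4$. A deterministic procedure with $b_k$ first-order evaluations produces such a vector, with $\beta_k=8\lambda_k/b_k$ for $k\le k_0$ and $\beta_k=k^{-3}$ for $k>k_0$.

*Proof.* Drop the subscripts $j,k$, and put $Q(u)=\|u-q\|^2/(2\lambda)$ and $g^*=\nabla\phi^\lambda(q)$.

For $k\le k_0$, we run a conditional gradient iteration on affine minorants of $\phi$. Let $L_1$ be the tangent of $\phi$ at $q$. Given $L_s$, let $u_s=\Pi_\Omega(q-\lambda\nabla L_s)$, which minimizes $L_s+Q$ on $\Omega$. Let $L_s'$ be the tangent of $\phi$ at $u_s$, and set
$$L_{s+1}=(1-\gamma)L_s+\gamma L_s',\qquad\gamma=\frac2{s+2}.$$
Every $L_s$ lies below $\phi$ on $\Omega$ and has slope of norm at most one.

Write $V_s=(L_s+Q)(u_s)$ and $\Delta_s=\phi^\lambda(q)-V_s$. Then $\Delta_1\le\lambda/2$ and $(L_s'-L_s)(u_s)\ge\Delta_s$. For every $u\in\Omega$,
$$(L_{s+1}+Q)(u)\ge V_s+\frac{\|u-u_s\|^2}{2\lambda}+\gamma\Delta_s-2\gamma\|u-u_s\|\ge V_s+\gamma\Delta_s-2\gamma^2\lambda .$$
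Thus $\Delta_{s+1}\le(1-\gamma)\Delta_s+2\gamma^2\lambda$, and induction gives $\Delta_s\le8\lambda/(s+2)$.

Output $g=(q-u_b)/\lambda$, which has norm at most one. The envelope of $L_b$ is convex, lies below $\phi^\lambda$, and has value $V_b$ and gradient $g$ at $q$. This proves the left inequality of (4) for all $x\in\mathbb R^m$. Comparing it with the smoothness bound at $x=q+\lambda(g-g^*)$ gives $\frac\lambda2\|g-g^*\|^2\le\beta$. Therefore $\langle g^*-g,x-q\rangle\le\beta+Q(x)$, and smoothness gives the right inequality.

For $k>k_0$, apply the center-of-gravity method to $\phi+Q$ in the affine hull of $\Omega$. For a continuous convex function whose values on a convex body of dimension at most $m$ span an interval of length $B$, this method has error at most $B(1-1/e)^{b/m}$ after $b$ evaluations [18, Thm. 2.1]. Let $\hat u$ be its output. Since $b\ge\sqrt k\ge100mk^{1/4}\ge25m\ln k$, strong convexity of $\phi+Q$ yields
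$$\Big\|\frac{q-\hat u}\lambda-g^*\Big\|^2\le\frac2\lambda\Big(1+\frac1{2\lambda}\Big)e^{-2b/(5m)}\le k^4\cdot k^{-10}.$$
Let $g$ be the projection of $(q-\hat u)/\lambda$ onto the unit ball. Then $\|g-g^*\|\le k^{-3}$, which gives (4) because $\operatorname{diam}\Omega\le1$. ∎

**Summation over the air.** Suppose that each node $j$ holds a vector $w_j$. Let $\mathcal V_\ell$ be the set of nodes at distance $\ell$ from node 1. The layers transmit one at a time, from the deepest down to $\mathcal V_1$. Each $j\in\mathcal V_\ell$ sends
$$\frac{w_j}{\sum_{i\in\mathcal N_j\cap\mathcal V_{\ell-1}}|h_{ji}|},$$
and each $i\in\mathcal V_{\ell-1}$ adds its received signal to $w_i$. These received signals sum to $\sum_{j\in\mathcal V_\ell}w_j$, so node 1 obtains the exact network total.

The total then travels outward. All nodes of $\mathcal V_{\ell-1}$ transmit it, and each $i\in\mathcal V_\ell$ divides its received signal by $\sum_{j\in\mathcal N_i\cap\mathcal V_{\ell-1}}|h_{ji}|$. Every node knows the total after at most $2H$ epochs.

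**Masks over the air.** In a *mask epoch*, all nodes simultaneously transmit independent Gaussian vectors $\omega_j$. Node $i$ computes
$$M_i=\sum_{j\in\mathcal N_i}|h_{ji}|\,\omega_j-\Big(\sum_{j\in\mathcal N_i}|h_{ij}|\Big)\omega_i=:(\Lambda\omega)_i ,$$
where the first sum is its received signal. The matrix $\Lambda^\top$ generates an irreducible continuous-time Markov chain. Hence the kernel of $\Lambda$ is spanned by a positive vector, and the range of $\Lambda$ is the set of zero-sum vectors. In particular, $\sum_iM_i=0$. Also, for each $i\ne j$ there is a unique $\chi^{ij}\in\mathbb R^K$ with
$$\chi^{ij}_i=0,\qquad(\Lambda\chi^{ij})_i=0,\qquad(\Lambda\chi^{ij})_l=\mathbf 1\{l=j\}-\frac1{K-1}\quad(l\ne i). \tag{5}$$
Indeed, the prescribed entries of $\Lambda\chi^{ij}$ sum to zero, and a multiple of the positive kernel vector makes the $i$-th coordinate of a solution vanish. Put $X=1+\max_{i\ne j}\|\chi^{ij}\|^2$.

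---

**Algorithm 1: Horizon-Free DP-DL**

Set $\bar x_0=z_0=0$. In round $k=1,2,\dots$, every node $j$ uses $\bar x_{k-1}$ as its decision and performs the following steps.

1. *Local step ($b_k$ epochs).* Set $q_k=(A_{k-1}\bar x_{k-1}+a_kz_{k-1})/A_k$ and compute $g_j$.
2. *Coarse reports ($b_k$ epochs).* In each epoch, transmit $g_j$ plus fresh $\mathcal N(0,\frac2\rho I)$ noise. Let $c_j$ be the projection of the average of these reports onto the unit ball. Let $\tilde g_j$ be the projection of $g_j$ onto the ball of radius $r_k$ about $c_j$.
3. *Fine reports ($b_k$ pairs of epochs).* The first epoch of each pair is a mask epoch with fresh $\omega_j\sim\mathcal N(0,\frac{4r_k^2X}{\rho}I)$. For full privacy, take $\omega_j=0$ instead. In the second epoch, draw a fresh $\eta_j\sim\mathcal N(0,\frac{4r_k^2}{\kappa\rho}I)$ and transmit
$$o_j=\tilde g_j-c_j+\eta_j+M_j .$$
4. *Summation (at most $2H$ epochs).* Let $w_j$ be $c_j$ plus the average of the node's fine reports. Compute $\hat g_k=\frac1K\sum_jw_j$ over the air.
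5. *Update.* Set
$$z_k=\Pi_\Omega\Big(-\frac{\sum_{l\le k}a_l\hat g_l}{1+A_k}\Big),\qquad\bar x_k=\frac{A_{k-1}\bar x_{k-1}+a_kz_k}{A_k}.$$

---

The algorithm does not use $T$. The second moment of every signal has a public bound. In each epoch, the transmitters therefore apply a common public scale factor that meets all power budgets, and the receivers undo it.

### A. Privacy Analysis

Let the *record* of node $i$ consist of everything it has drawn or received, together with all signals transmitted outside mask epochs. The record determines the local view, up to randomness not yet used. When the masks are zero, it likewise determines the full view.

**Theorem 1.** For every $i\ne j$, each epoch of Algorithm 1 extends the record of node $i$ by a $\rho$-Gaussian step with respect to $D_j$, conditionally on the earlier record. This holds even if all of $D_j$ is replaced.

*Proof.* The record determines $q_k$ and, after step 2, every $c_l$. Given the record, $g_l$ and $\tilde g_l$ are deterministic functions of $D_l$.

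Step 1 transmits nothing, mask epochs do not involve the data, and the signals of step 4 are functions of the record. A coarse report has sensitivity at most $2$ and noise variance $2/\rho$, so it is a $\rho$-Gaussian step.

In a fine report, replacing $D_j$ adds a vector $d$ with $\|d\|\le2r_k$ to $o_j$ and changes no other report. Without masks, the noise variance is $4r_k^2/\rho$, which suffices.

With masks, node $i$ knows $\omega_i$ and $M_i$ from the preceding epoch, and now learns $\eta_i$ and $o_1,\dots,o_K$. Consider the translation
$$\eta_l\mapsto\eta_l+\frac{d}{K-1}\quad(l\ne i),\qquad\omega_l\mapsto\omega_l+\chi^{ij}_ld\quad(\text{all }l).$$
By (5), it fixes $\omega_i$, $M_i$ and $\eta_i$, adds $d$ to $o_j$, and fixes the other reports. It thus has the same effect on the record as replacing $D_j$. After standardizing the Gaussian vector $(\eta,\omega)$, the squared length of the translation is
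$$\frac{\|d\|^2}{K-1}\cdot\frac{(K-1)\rho}{4r_k^2}+\|\chi^{ij}\|^2\|d\|^2\frac{\rho}{4r_k^2X}\le2\rho .$$
Conditionally on the earlier record, the standardized vector is standard Gaussian on the affine subspace specified by $(\omega_i,M_i)$. The translation is parallel to this subspace. The two conditional laws of the new record are therefore images, under one map, of two standard Gaussians whose means are at most $\sqrt{2\rho}$ apart. ∎

Composition and post-processing give the cumulative guarantee.

**Corollary 1.** Algorithm 1 is node-private with masks and $\kappa=K-1$. It is fully private without masks and with $\kappa=1$. For $\rho$ as in (2) and $\epsilon<1$, the corresponding view after $T$ epochs is in particular $(T\epsilon,T\delta)$-DP, which is the guarantee stated in [2, Cor. 1].

### B. Convergence Rate Analysis

**Theorem 2.** There is an absolute constant $C$ such that, under Assumptions 1 and 2, the following holds for every network, every $\rho>0$, every node $i$ and all $T\ge1$. The exact version of Algorithm 1 satisfies
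$$R_i(T)\le C\,\frac{G^2}{\mu}\,\Psi(T),$$
and the first-order version satisfies
$$R_i(T)\le C\,\frac{G^2}{\mu}\,\Psi_1(T).$$

Taking $\kappa=K-1$ and $\rho$ from (2) gives (1).

*Proof.* We keep the normalized units. Put
$$\Phi_k=\frac1K\sum_j\phi_j^{\lambda_k},\qquad P_k=\Phi_k+\frac12\|\cdot\|^2,\qquad P=\frac FK.$$

*Step 1: the aggregated gradient.* Let $\mathcal F_k$ be the entire history up to the end of the coarse reports of round $k$. The masks cancel, so $\hat g_k=\bar g_k+\zeta_k$, where $\bar g_k=\frac1K\sum_j\tilde g_j$ is $\mathcal F_k$-measurable and
$$\mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad\sigma_k^2:=\mathbb E\|\zeta_k\|^2=\frac{4r_k^2n}{Kb_k}. \tag{6}$$

The average coarse noise of a node is $\mathcal N(0,\frac2{\rho b_k}I)$. By Gaussian concentration, a standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+\sqrt{6\ln k}$ with probability at most $k^{-3}$. The square of this threshold is at most $12m\ln(ek)$. Projection onto the unit ball does not increase the distance to $g_j$, and $\|c_j-g_j\|\le2$ always. Hence $\mathbb P(\tilde g_j\ne g_j)\le k^{-3}$ and $\|\tilde g_j-g_j\|\le2$.

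Averaging (4) over the nodes shows that $\bar g_k$ is $e_k$-accurate for $\Phi_k$, where
$$e_k=\beta_k+\frac2K\,\#\{j:\tilde g_j\ne g_j\},\qquad\mathbb Ee_k\le\beta_k+2k^{-3}.$$

*Step 2: the error after $k$ rounds.* Define
$$\ell_k(x)=\Phi_k(q_k)+\langle\hat g_k,x-q_k\rangle+\tfrac12\|x\|^2,\qquad\psi_k=\tfrac12\|\cdot\|^2+\sum_{l\le k}a_l\ell_l .$$
Then $z_k$ minimizes $\psi_k$ on $\Omega$. The function $\psi_{k-1}$ is strongly convex with modulus $1+(k-1)^3\ge k^3/4$. With $d_k=z_k-z_{k-1}$, this gives
$$\psi_k(z_k)\ge\psi_{k-1}(z_{k-1})+\frac{k^3}8\|d_k\|^2+a_k\ell_k(z_k). \tag{7}$$
The left inequality of (4) gives
$$\ell_k(x)\le P_k(x)+e_k+\langle\zeta_k,x-q_k\rangle\qquad(x\in\Omega). \tag{8}$$
We have $\bar x_k-q_k=a_kd_k/A_k$ and $a_k\le3k^2$, so $a_k^2/(A_k\lambda_k)\le k^3/16$. The right inequality of (4), convexity of $\ell_k$ and Young's inequality yield
$$\begin{aligned}A_kP_k(\bar x_k)&\le A_k\ell_k(\bar x_k)-a_k\langle\zeta_k,d_k\rangle+\frac{k^3}{16}\|d_k\|^2+A_ke_k\\&\le A_{k-1}\ell_k(\bar x_{k-1})+a_k\ell_k(z_k)+\frac{k^3}8\|d_k\|^2+36k\|\zeta_k\|^2+A_ke_k .\end{aligned} \tag{9}$$
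For $k\ge2$, (3) gives $A_{k-1}(P_k-P_{k-1})\le72(2k-1)/(k-1)\le216$ on $\Omega$.

Let $\Gamma_k=\mathbb E[A_kP_k(\bar x_k)-\psi_k(z_k)]$ and $\Gamma_0=0$. Subtract (7) from (9) and apply (8) at $\bar x_{k-1}$. The inner product in (8) has mean zero, so
$$\Gamma_k\le\Gamma_{k-1}+216+(A_k+A_{k-1})\mathbb Ee_k+36k\sigma_k^2 .$$
Applying (8) at $x^*$ and using $P_l\le P$, we also have
$$\mathbb E\psi_k(z_k)\le\mathbb E\psi_k(x^*)\le\tfrac12+A_kP(x^*)+\sum_{l\le k}a_l\mathbb Ee_l .$$
Finally, $A_k(P-P_k)\le72k$ by (3). Together these bounds give
$$\mathbb E[F(\bar x_k)-F(x^*)]\le\frac K{k^3}\sum_{l=1}^k\big(293+2l^3\beta_l+36\,l\sigma_l^2\big). \tag{10}$$

*Step 3: summation over epochs.* Let $N$ be the number of rounds completed in the first $T$ epochs. Then $N\le T/\nu\le\min\{T,KT/n\}$. The point $\bar x_k$ is used for at most $4b_{k+1}+2H\lesssim H+\nu\sqrt{k+1}$ epochs, and every point of $\Omega$ has error at most $K$. Also,
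$$\sum_{k\ge l}\frac{H+\nu\sqrt{k+1}}{k^3}\lesssim\frac{H+\nu\sqrt l}{l^2}.$$
Exchanging the order of summation in (10) therefore gives
$$R_i(T)\lesssim K(H+\nu)+K\sum_{l=1}^N\frac{H+\nu\sqrt l}{l^2}\big(1+l^3\beta_l+l\sigma_l^2\big). \tag{11}$$

The initial term and the summand $1$ contribute $O(K(H+\nu))=O(KH+n)$.

By (6), $r_l\le2$ and $n/\nu\le K$, the summand $l\sigma_l^2$ contributes at most a constant times
$$KH+n\sum_{l=1}^N\frac{r_l^2}{l}.$$
With a constant clipping radius, this sum would grow as $\log T$. In our case $m/(\rho b_l)=\kappa n/b_l\le K^2/\sqrt l$, so $r_l^2\le24\,l^{-1/4}\ln(el)$ for $l>K^8$. These terms have a bounded sum. The contribution is therefore at most a constant times
$$KH+n+n\ln(1+\min\{N,K^8\})\lesssim KH+n+n\ln\big(1+K\min\{1,T/n\}\big).$$

The summand $l^3\beta_l$ vanishes in the exact version. In the first-order version it is at most $1$ for $l>k_0$, and $\beta_l\lesssim l^{-5/2}/\nu$ for $l\le k_0$. The rounds $l\le k_0$ contribute at most a constant times
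$$KH+K\sum_{l\le\min\{N,k_0\}}\frac1l\lesssim KH+K\ln(1+\min\{T,m\}).$$

If $T\ge\max\{H,n/K\}$, then $KH+n\lesssim\Psi(T)$, and the theorem follows from (11). Otherwise $KT\lesssim\Psi(T)$, and the trivial bound $R_i(T)\le KT$ suffices. Restoring the units multiplies the regret by $9G^2/\mu$. ∎

The center-of-gravity method is computationally expensive. It can be avoided by using the first procedure of Lemma 1 in every round. Each epoch then needs only one gradient, a constant number of projections and vector arithmetic. The same proof gives regret $O\big(\frac{G^2}\mu(\Psi(T)+K\ln(1+T))\big)$, in which the privacy term is still bounded in $T$.

## IV. Converse Results

We now compare Algorithm 1 with all other protocols, including those that know $T$. Let $\Omega$ be the ball of radius $G/(3\mu)$. Let each dataset consist of one point, which specifies a cost satisfying Assumption 1.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for every network, all $m$, $\rho$ and $T$, and either privacy notion with its value of $\kappa$. Every private protocol has an input on which
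$$\max_iR_i(T)\ge c\,\frac{G^2}\mu\,\Psi(T).$$
If the protocol is first-order and $K\le e^{\sqrt m}$, then $\Psi$ can be replaced by $\Psi_1$.

*Proof.* Rescale so that $\mu=1$, $G=3$ and $\Omega$ is the unit ball. It suffices to prove each term separately, and to do so on average over a random input. Parts (a) and (b) use $f_j(x)=\frac12\|x-v_j\|^2$ with $v_j\in\Omega$. For these costs,
$$x^*=\frac1K\sum_jv_j,\qquad F(x)-F(x^*)=\frac K2\|x-x^*\|^2 .$$

*(a) The network term.* Take two nodes at distance $H$. For one of them, say $i$, at least $K/2$ nodes lie at distance at least $\lceil H/2\rceil$. Give all these nodes the same vector $\pm v$, where $v$ is a unit vector and the sign is uniformly random. Give the other nodes $0$.

For $t\le\lceil H/2\rceil$, the decision $x_{i,t}$ is independent of the sign, so its expected error is at least $K/8$. Hence $R_i(T)\gtrsim K\min\{T,H\}$.

*(b) The privacy term.* We use a fingerprinting argument in the style of [19], with an information bound in the style of [20].

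Fix a node $i$, set $v_i=0$, and put $J=K-1$. Draw $\theta$ uniformly from $[-1,1]^m$. Given $\theta$, draw independent vectors $Z_j\in\{\pm1\}^m$ for $j\ne i$, each with independent coordinates and mean $\theta$. Set $v_j=Z_j/\sqrt m$. Let $W$ be the relevant view of node $i$ after $t$ epochs, and define
$$\bar Z=\frac1J\sum_{j\ne i}Z_j,\qquad\hat Z=\mathbb E[\bar Z\mid W],\qquad\mathcal E=\mathbb E\|\hat Z-\bar Z\|^2,\qquad S=\sum_{j\ne i}\mathbb E\langle\hat Z,Z_j-\theta\rangle .$$

We first bound $S$ from below. The view depends on $\theta$ only through $Z=(Z_j)_{j\ne i}$, and the uniform prior gives $\mathbb E[\theta\mid Z]=\frac J{J+2}\bar Z$. Since $\mathbb E\|\bar Z\|^2\ge\mathbb E\|\theta\|^2=m/3$,
$$S=\frac{2J}{J+2}\,\mathbb E\langle\hat Z,\bar Z\rangle=\frac{2J}{J+2}\big(\mathbb E\|\bar Z\|^2-\mathcal E\big)\ge\frac23\Big(\frac m3-\mathcal E\Big). \tag{12}$$

For the upper bound, let $Z_{-j}$ denote the vectors other than $Z_j$, and put $U_j=\mathbb E[Z_j\mid W,Z_{-j},\theta]-\theta$. Hoeffding's lemma gives $\mathbb E[e^{\langle u,Z_j-\theta\rangle}\mid\theta]\le e^{\|u\|^2/2}$ for all $u$. By the variational formula for relative entropy, any law with mean $\theta+u$ then has relative entropy at least $\|u\|^2/2$ with respect to the law of $Z_j$ given $\theta$. Consequently,
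$$\mathbb E\|U_j\|^2\le2I(Z_j;W\mid Z_{-j},\theta)\le2\rho t. \tag{13}$$
The last inequality holds because mutual information is at most the largest relative entropy between two conditional laws of $W$. That quantity is at most $\rho t$, by Definition 2 with $\alpha\downarrow1$.

Under node privacy, note that $\bar Z-Z_j/J$ is a function of $Z_{-j}$, so it is uncorrelated with $Z_j-\theta$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\hat Z,Z_j-\theta\rangle=\mathbb E\Big\langle\hat Z-\bar Z+\frac{Z_j}J,\,U_j\Big\rangle\le\Big(\sqrt{\mathcal E}+\frac{\sqrt m}J\Big)\sqrt{2\rho t}.$$

Under full privacy, the pairs formed by $Z_j$ and the randomness of node $j$ are independent given $(W,\theta)$. To see this, reveal the transmissions one at a time. Each is a function of what has been revealed and of at most one such pair, so conditioning on it preserves independence. It follows that $U_j=\mathbb E[Z_j\mid W,\theta]-\theta$, and that $\mathbb E\langle U_j,U_l\rangle=\mathbb E\langle Z_j-\theta,Z_l-\theta\rangle=0$ for $j\ne l$. Since $\mathbb E\|\bar Z-\theta\|^2\le m/J$,
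$$S=\mathbb E\Big\langle\hat Z-\theta,\sum_{j\ne i}U_j\Big\rangle\le\big(\sqrt{\mathcal E}+\sqrt{m/J}\big)\sqrt{2J\rho t}.$$

In both cases,
$$S\le\big(\sqrt{\kappa J\mathcal E}+\sqrt m\big)\sqrt{2\rho t}. \tag{14}$$

Let $0\le t\le n/648$, so that $\sqrt{2m\rho t}\le m/18$. If $\mathcal E\le m/6$, then (12) gives $S\ge m/9$, and (14) forces $648Jt\,\mathcal E\ge mn$. In all cases, therefore, $\mathcal E\gtrsim m/(1+Kt/n)$.

The decision $x_{i,t+1}$ is a function of $W$, and $x^*=J\bar Z/(K\sqrt m)$. Its expected error is thus at least $J^2\mathcal E/(2Km)\gtrsim K/(1+Kt/n)$. With $T'=\min\{T,\lfloor n/648\rfloor+1\}$,
$$R_i(T)\gtrsim\sum_{t=0}^{T'-1}\frac K{1+Kt/n}\ge n\ln\Big(1+\frac{KT'}n\Big)\gtrsim n\ln\big(1+K\min\{1,T/n\}\big).$$

*(c) The first-order term.* We construct one cost that forces error of order $1/t$ at many times $t$ simultaneously, and hide it by a random rotation as in [21]. By (a), we may assume that $m$ exceeds a large absolute constant.

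Let $N=\lfloor m^{1/20}\rfloor$, and let $u_1,\dots,u_N$ be a uniformly random orthonormal system. Define
$$w_s=\sum_{l<s}\frac{u_l}{3l},\qquad B_s=\sum_{l=s}^N\frac1{9l^2},\qquad Q_s(x)=\frac12\|x-w_s\|^2-\langle u_s,x\rangle+B_s .$$
Every node has the cost $f=\max_{s\le N}Q_s$, with the gradient of the first maximizing piece as subgradient. This cost satisfies Assumption 1. Since $B_s\le2/(9s)$, we have $Q_s(w_{N+1})=\frac32B_s-\frac1{3s}\le0$ for every $s$. As $w_{N+1}\in\Omega$, it follows that $\min_\Omega f\le0$.

Put $\tau=1/(60N^3)$, and call $x\in\Omega$ *$t$-blind* if $|\langle u_l,x\rangle|\le\tau$ for all $l\ge t$. For such an $x$ and $s>t$,
$$\begin{aligned}Q_s(x)-Q_t(x)&=-\langle x,\,w_s-w_t+u_s-u_t\rangle-\tfrac12(B_t-B_s)\\&\le\tau\Big(\frac N3+2\Big)-\frac1{18N^2}<0 .\end{aligned}$$
An evaluation of $f$ at a $t$-blind point thus agrees with an evaluation of $\max_{s\le t}Q_s$. Moreover, if $t\le N/2$, then $B_t\ge1/(18t)$, and a $t$-blind point satisfies
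$$f(x)\ge B_t-\tau\ge\frac1{36t}. \tag{15}$$

Consider a modified run in which the evaluations in epoch $t\le N$ are answered using $\max_{s\le t}Q_s$. In this run, the query points of epoch $t$ and the decision $x_{i,t}$ depend only on $u_1,\dots,u_{t-1}$ and the protocol's randomness. Given these, each $u_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. By the spherical cap bound and a union bound, all these points are $t$-blind for every $t\le N$, except with probability at most
$$2(K+1)N^2e^{-(m-N)\tau^2/2}.$$
This is at most $1/2$ for large $m$, because $(m-N)\tau^2\gtrsim m^{0.7}$ and $K\le e^{\sqrt m}$.

Outside the exceptional event, induction on $t$ shows that the true and modified runs coincide. Then (15) gives
$$R_i(T)\ge\frac K{72}\sum_{t\le\min\{T,N/2\}}\frac1t\gtrsim K\ln(1+\min\{T,m\}).\qquad∎$$

Theorems 2 and 3 show that the minimax regret is $\Theta(\frac{G^2}\mu\Psi(T))$ on every network. For first-order protocols it is $\Theta(\frac{G^2}\mu\Psi_1(T))$ whenever $K\le e^{\sqrt m}$.

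These conclusions are specific to the model of [2]. The upper bound uses exact local gradients, exact gains and a noiseless channel. With receiver noise, the power spent on the masks would matter. The lower bound concerns the Rényi accounting of Definition 2, and costs that a single data point can change arbitrarily, which is the case covered by the sensitivity bound of [2]. Costs that average many samples may admit a smaller privacy term.
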